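# Exact Simulation of the Batch SVM in a Single Pass on a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted online classifiers were introduced with the empirical claim that one pass over the data can match the support vector machine (SVM) in both test error and number of support patterns. We prove an exact form of this claim and determine its price. We describe a single-pass algorithm whose output has precisely the probability distribution of the batch SVM trained on $n$ independent examples, for every data distribution. If the SVM never has more than $k$ support patterns, a cache of $O(k^3)$ examples suffices with high probability, however large $n$ is. The expected number of examples read is at most $4(\bar k+1)n$, where $\bar k$ is the expected number of support patterns on $n-1$ examples. This overhead is optimal in the worst case: in dimension $d$, every single-pass algorithm with $o(n)$ bits of memory must read $\Omega(dn)$ examples, even to come within constant total variation distance.

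## 1 Introduction and Motivation

Crammer, Kandola and Singer [5] proposed an online classifier that inserts margin errors into a cache and deletes examples that have become redundant. In their experiments a single sweep produced about as many support patterns as the SVM, and about the same test error. Their theorem bounds the cache in terms of the margin, but does not compare the two classifiers.

Later theory replaced the SVM by other benchmarks. The Forgetron [6], the Randomized Budget Perceptron [2] and Ahpatron [16] have worst-case mistake bounds in terms of the norm and hinge loss of a competitor. Space-bounded PAC learning [8] and boosting by filtering [9] give worst-case error rates. Frostig et al. [10] match the asymptotic risk of empirical risk minimization in one pass, for smooth and strongly convex objectives. None of these results reproduces the behavior of the SVM on a particular distribution, which can be much better than any worst-case bound.

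A second line of work computes the solution for a given data set from a stream. The one-pass SVM of [19] gives a constant-factor approximation. Assadi, Karpov and Zhang [1] obtain the exact solution in dimension $d$ with $O(dp)$ passes and about $n^{1/p}\,\mathrm{poly}(d)$ memory. They also show that $p$ passes require $n^{\Omega(1/p)}$ memory for linear programs in the plane.

When examples are random, a learner does not need the SVM of the particular examples it has read. The SVM of any sample of the same size is statistically just as good. We show that this freedom permits an exact solution in one pass. When a new example makes discarded examples relevant again, our algorithm replaces them with fresh ones, filtered so as to have the conditional distribution of those discarded. Its output inherits the joint law of the SVM's weight vector, margin, support patterns and test error.

The construction uses several earlier ideas. Its two recursion schedules are those of the linear programming algorithms of Clarkson [3] and Seidel [20], and its depth bound is a form of the hidden dimension argument of [18]. The axiom we use describes nondegenerate violator spaces [11]. The conditional independence it yields is familiar from random hulls [15], and Devroye [7] generated random convex hulls from known distributions without generating every point. Our moment estimates follow the random sampling arguments of [4, 12]; see also [14]. To our knowledge, the exact simulation from an unknown distribution with a cache independent of $n$, and the matching bounds on its cost, are new.

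Sec. 2 gives the setting and the algorithm. Sec. 3 proves exactness and the resource bounds, and Sec. 4 proves the lower bound. Sec. 5 discusses limitations and open questions.

## 2 Problem Setting and Algorithms

Examples $z=(\mathbf x,y)$ are drawn independently from an unknown distribution $D$ on a space $Z$. The instance $\mathbf x$ lies in the feature space of a kernel, and $y\in\{-1,+1\}$. The learner attaches an independent uniform tag $\tau\in(0,1)$ to each example, so all examples are distinct almost surely. For a finite set $S$, the SVM is

$$\mathbf w(S)=\arg\min_{\mathbf w}\ \tfrac12\|\mathbf w\|^2+C\sum_{(\mathbf x,y)\in S}\max\{0,1-y\,\mathbf w\cdot\mathbf x\},$$

where $C=\infty$ is allowed for separable data.

We use only one property of the SVM. A *support rule* assigns to each finite set $S$ a subset $\kappa(S)$ of support patterns. It also assigns to each resulting subset $G$ a set $V(G)\subseteq Z$ of *violators*, in such a way that

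$$\kappa(S)=G\iff G\subseteq S,\quad \kappa(G)=G,\quad (S\setminus G)\cap V(G)=\emptyset. \tag{1}$$

All maps are assumed measurable. The rule has *size* $k$ if, almost surely, it selects at most $k$ patterns from each sample of at most $n$ examples. Every set to which we apply this bound is a subset of countably many independent draws, so we ignore the exceptional null sets. Here are three instances.

**The SVM with any kernel.** Let $\kappa(S)$ consist of the examples whose margin under $\mathbf w(S)$ is at most $1$, and let $V(G)=\{z: y\,\mathbf w(G)\cdot\mathbf x\le1\}$. Adding or removing examples of margin above $1$ leaves the convex objective unchanged near its minimizer. Hence (1) holds and $\mathbf w(\kappa(S))=\mathbf w(S)$.

**The hard-margin SVM in $\mathbb R^d$.** Ties can be broken so that $k\le d$ for every separable distribution. Require margin $1+\epsilon^{\tau}$ of an example with tag $\tau$, and let $\kappa(S)$ be the set of tight constraints as $\epsilon\downarrow0$. This set is eventually constant, because the optimality conditions determine it from the signs of finitely many linear forms in the required margins. Property (1) holds for each $\epsilon$, and thus in the limit. The tight instances are linearly independent, since a relation $\sum_i c_iy_i\mathbf x_i=0$ would give $\sum_i c_i(1+\epsilon^{\tau_i})=0$ for all small $\epsilon$. By continuity, $\mathbf w(\kappa(S))=\mathbf w(S)$.

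**Multi-epoch online algorithms.** Take a deterministic algorithm that changes its state only on margin errors. Cycle it through $S$ in tag order until an epoch has no update. Let $\kappa(S)$ be the examples that ever cause an update, and let $V(G)$ be those that would cause one if added to the run on $G$. The size of this rule is at most the algorithm's update bound. For ALMA [13], that bound depends only on the margin and the desired approximation.

Two consequences of (1) will be used repeatedly. First,

$$\kappa(S)\subseteq T\subseteq S\ \Longrightarrow\ \kappa(T)=\kappa(S). \tag{2}$$

Second, for $z\notin S$,

$$z\notin\kappa(S\cup\{z\})\iff z\notin V(\kappa(S))\iff\kappa(S\cup\{z\})=\kappa(S). \tag{3}$$

Write $D_A$ for $D$ conditioned on $A$. The procedure in Fig. 1 receives a set $E$ of cached examples, a filter $A\subseteq Z$ and a number $m$. Its task is to train on $E$ together with $m$ independent draws from $D_A$. It first trains with fewer draws, and then scans the remaining number for violators. If it finds any, it caches them and trains again with a narrower filter. The argument $s$ controls the schedule.

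---

**Procedure** $\mathrm{Fit}(E,A,m,s)$, with a fixed integer parameter $k\ge1$.

1. If $m=0$, return $\kappa(E)$.
2. Set $r=\lfloor m/(4k)\rfloor$ if $s>0$, and $r=m-1$ if $s=0$. Compute $G\leftarrow\mathrm{Fit}(E,A,r,\max\{s-1,0\})$.
3. Read the stream until $m-r$ examples in $A$ have appeared. Insert into the cache those of them that lie in $V(G)$, and call this set $F$.
4. If $F\ne\emptyset$, replace $G$ by $\mathrm{Fit}(E',A',m',s)$, where
$$E'=E\cup G\cup F,\qquad A'=A\setminus V(G),\qquad m'=m-|G\setminus E|-|F|.$$
5. Delete all cached examples outside $E\cup G$, and return $G$.

*Figure 1: The single-pass algorithm. The initial call is $\mathrm{Fit}(\emptyset,Z,n,s)$.*

---

Each filter is specified by the sets $G$ of the calls currently suspended in step 4, and these sets are contained in $E$. A filter therefore requires no additional examples. For the SVM, all computations are kernel evaluations against the cache and SVM problems on cached examples.

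## 3 Analysis

The theorem below says that the algorithm loses nothing relative to batch training. Its cache is governed by the largest possible number of support patterns, and its data consumption by the expected number. Let $S_n$ denote a sample of $n$ independent examples, and put $\bar k=\mathbb E|\kappa(S_{n-1})|$.

**Theorem 1.** *For every support rule, distribution and choice of parameters, $\mathrm{Fit}(\emptyset,Z,n,s)$ halts almost surely and its output has the law of $\kappa(S_n)$. If the rule has size $k$, the following also hold.*

*(a) With $s=k$, the algorithm reads at most $4(\bar k+1)n$ examples in expectation. For every $\delta\in(0,1)$, with probability at least $1-\delta$ its cache never exceeds*

$$17k^2\big(3k+\lceil\log_2(1/\delta)\rceil\big).$$

*(b) With $s=0$, the cache never exceeds $k(k+3)/2$, and the algorithm reads at most $e\,k!\,n$ examples in expectation.*

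**Proof:** We first establish exactness and bound the recursion depth. We then bound the number of examples read and the size of the cache.

*Exactness.* We show by induction on $m$ that $\mathrm{Fit}(E,A,m,s)$ halts and returns a set with the law of $\kappa(E\cup P)$, where $P=\{z_1,\dots,z_m\}$ consists of independent draws from $D_A$. Here $D(A)>0$ is required when $m>0$. The case $m=0$ is immediate.

Let $P_1=\{z_1,\dots,z_r\}$. The unread part of the stream is always independent of the past. By induction, the pair $(G,F)$ obtained in steps 2 and 3 has the law of

$$G=\kappa(E\cup P_1),\qquad F=(P\setminus P_1)\cap V(G).$$

We use this representation throughout, and define $E',A',m'$ as in step 4 even if $F$ is empty. Call $z_i$ *hidden* if $z_i\notin G\cup F$. There are $m'$ hidden examples. We claim that

$$\text{given }(G,F),\text{ the hidden examples are independent draws from }D_{A'}. \tag{4}$$

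Fix $I\subseteq\{1,\dots,r\}$, and let $G_I=\kappa(E\cup\{z_i:i\in I\})$. By (1) and (2), the event $G\setminus E=\{z_i:i\in I\}$ occurs exactly when two conditions hold:

- The set $G_I$ contains every $z_i$ with $i\in I$.
- Every other member of $P_1$ lies outside $V(G_I)$.

In that case $G=G_I$. The first condition involves only the indices in $I$. Given those examples, the second restricts each remaining member of $P_1$ separately to $A'$. Specifying the positions and values of $F$ likewise restricts each remaining member of $P\setminus P_1$ separately to $A'$. This proves (4). It also shows that $m'>0$ implies $D(A')>0$ almost surely.

If $F=\emptyset$, then $G=\kappa(E\cup P)$ by (1). Otherwise $m'<m$, and $E\cup P$ is the union of $E'$ and the hidden examples. By (4) and induction, step 4 returns a set with the correct conditional law.

*Depth.* Assume from now on that the rule has size $k$. Every call satisfies $|E|+m\le n$. The *level* $\ell$ of a call is the number of step 4 invocations on the path leading to it. Let $(E_i,A_i,G_i,F_i)$, for $1\le i\le\ell$, be the variables of the callers at these invocations.

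Consider $T=E\cup P$ for a finite $P\subseteq A$. Every member of $T$ outside $E_i\cup G_i\cup F_i$ lies in $A_i\setminus V(G_i)$. By exactness and (1), the members of $E_i\setminus G_i$ also lie outside $V(G_i)$. Therefore $\kappa(T\setminus F_i)=G_i$.

If $\kappa(T)$ were disjoint from $F_i$, then (2) would give $\kappa(T)=G_i$. This contradicts (1), because $F_i$ is a nonempty subset of $V(G_i)\setminus G_i$. Thus $\kappa(T)$ meets each of the disjoint sets $F_1,\dots,F_\ell$. For $|P|\le m$ we conclude that

$$|\kappa(E\cup P)|\ge\ell,\qquad |\kappa(E\cup P)\setminus E|\le k-\ell. \tag{5}$$

In particular $\ell\le k$. A call at level $k$ has $F=\emptyset$ and $G\subseteq E$. The cache consists of the set $E$ of the active call and its current $G$ and $F$. Summing over the levels, its size is at most

$$\frac{k(k+1)}2+k\max|F|, \tag{6}$$

where the maximum is over all calls. For $s=0$ we have $|F|\le1$, which gives the cache bound in (b).

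*The cost of filtering.* Obtaining $m$ examples in $A$ takes $m/D(A)$ reads in expectation. The following inequality controls the effect of narrowing the filter. If each $Y_i\ge0$ is a function of $(z_j)_{j\ne i}$, then

$$\mathbb E\sum_{i:\,z_i\text{ hidden}}\frac{Y_i}{D(A')}\ \le\ \sum_{i=1}^m\frac{\mathbb EY_i}{D(A)}. \tag{7}$$

To prove it, let $G^{(i)}=\kappa(E\cup(P_1\setminus\{z_i\}))$, which does not depend on $z_i$. By (3), the example $z_i$ is hidden exactly when $z_i\notin V(G^{(i)})$, and then $G=G^{(i)}$. Given the other examples, this event has probability $D(A\setminus V(G^{(i)}))/D(A)$. If this probability is positive, its numerator cancels the denominator in (7). If it is zero, the term contributes nothing.

We interpret $m'/D(A')$ as zero when $m'=0$. Taking $Y_i=1$ gives

$$\mathbb E\frac{m'}{D(A')}\le\frac m{D(A)}. \tag{8}$$

Next suppose $r=m-1$, and put $j=k-\ell$. Take $Y_m=0$ and $Y_i=\mathbf 1\{z_m\in V(G^{(i)})\}$ for $i<m$. By (3), $\mathbb EY_i$ is the probability that $z_m$ belongs to $\kappa(E\cup(P\setminus\{z_i\}))$. By (5) and symmetry this is at most $j/(m-1)$. Hence

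$$\mathbb E\Big[\mathbf 1\{F\ne\emptyset\}\frac{m'}{D(A')}\Big]\le\frac j{D(A)}. \tag{9}$$

*The number of examples read.* The *cost* of a call is the expected number of examples it reads, including those read by its descendants. Each of the next three bounds is proved by induction on $m$. Step 4 contributes nothing when $j=0$.

First, a call with $s=0$ costs at most $b_j\,m/D(A)$, where $b_0=1$ and $b_j=1+jb_{j-1}$. Indeed, by (9), steps 2, 3 and 4 together cost at most

$$\frac{b_j(m-1)+1+jb_{j-1}}{D(A)}=\frac{b_jm}{D(A)}.$$

Since $b_j=j!\sum_{i=0}^j1/i!\le e\,j!$, this completes (b).

Second, a call with any $s$ costs at most $c(j,s)\,m/D(A)$, where

$$c(j,s)=2(j+1)+e\,k!\,2^j(2k)^{-s}.$$

For $s=0$ this follows from the first bound. For $s>0$ it follows from (8), from $r\le m/(4k)$, and from

$$\frac{c(j,s-1)}{4k}+1+c(j-1,s)\le c(j,s).$$

To check this inequality, note that $2(j+1)\le4k$. The terms containing $k!$ on the left each contribute half of the corresponding term on the right.

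Third, consider a call with $s=k$. Its steps 2 and 3 cost at most $4m/D(A)$, because

$$1+\frac{c(j,k-1)}{4k}\le2+\frac{e\,k!}{2k^k}<4.$$

We claim that its total cost is at most

$$\frac{4m}{D(A)}\ \mathbb E\big[\,|\kappa(E\cup Q)|-\ell+1\big], \tag{10}$$

where $Q$ consists of $m-1$ independent draws from $D_A$, and the expression is zero for $m=0$. Put

$$Y_i=|\kappa(E\cup(P\setminus\{z_i\}))|-\ell,$$

which is nonnegative by (5). Apply the induction hypothesis to the call in step 4, whose level is $\ell+1$. By (4), the resulting bound equals the conditional expectation, given $(G,F)$, of $4\sum_{z_i\text{ hidden}}Y_i/D(A')$. Inequality (7) therefore bounds the cost of step 4 by

$$\frac{4m}{D(A)}\,\mathbb E\big[\,|\kappa(E\cup Q)|-\ell\big].$$

Adding the cost of steps 2 and 3 proves (10). For the initial call, (10) equals $4(\bar k+1)n$.

*The size of the cache.* It remains to bound $|F|$ in calls with $s>0$. We show that for every integer $t\ge1$, conditionally on the arguments of such a call,

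$$\Pr(|F|\ge16kt)\le2^{k-t}. \tag{11}$$

We may assume $t\le m-r$. Let $P^*=\{z_1,\dots,z_{r+t}\}$. Call a $t$-element subset $T\subseteq P^*$ *exposed* if $T\subseteq V(G_T)$, where $G_T=\kappa(E\cup(P^*\setminus T))$. For exposed $T$ we have $T=(P^*\setminus G_T)\cap V(G_T)$. Distinct exposed sets therefore have distinct sets $G_T$.

Choose a uniformly random subset $R\subseteq P^*$. For each exposed $T$, the event

$$G_T\setminus E\subseteq R\subseteq P^*\setminus T$$

has probability at least $2^{-k-t}$, and it implies $\kappa(E\cup R)=G_T$ by (2). These events are disjoint, so at most $2^{k+t}$ sets are exposed. By symmetry, the probability that $z_{r+1},\dots,z_{r+t}$ all lie in $V(G)$ is at most $2^{k+t}/\binom{r+t}t$. Since $m-r\le4k(r+1)$,

$$\mathbb E\binom{|F|}t\le2^{k+t}\,\frac{\binom{m-r}t}{\binom{r+t}t}\le2^{k+t}(4k)^t.$$

Markov's inequality and $\binom{16kt}t\ge(16k)^t$ give (11).

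A path in the binary recursion tree that ends in a call with $s>0$ uses step 2 at most $k-1$ times and step 4 at most $k$ times. There are fewer than $4^k$ such paths. Take $t=3k+\lceil\log_2(1/\delta)\rceil$. By a union bound, with probability at least $1-\delta$ all these calls have $|F|<16kt$. All other calls have $|F|\le1$. Substituting into (6) completes (a). ∎

Aborting when the cache bound in (a) would be exceeded gives a fixed budget, and changes the output law by at most $\delta$ in total variation. Nested step 2 calls share the same $E$ and $A$ and can be run as a loop, so only $O(k)$ counters depend on $n$. The batch rule itself is invoked at most once more than the number of examples read, since each use of step 4 is triggered by a newly read example.

## 4 A Matching Lower Bound

For the hard-margin SVM in $\mathbb R^d$, Theorem 1 reads $O(dn)$ examples. We now show that the factor $d$ cannot be reduced. The algorithm may keep an arbitrary $B$-bit state between examples. Its transitions may depend on time and on random coins, and its output is a function of its final state and its coins.

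The hard distributions encode a pointer-chasing problem, a standard source of communication lower bounds [17]. The SVM selects a chain of examples, each of which determines where to look for the next. A learner with little memory must wait for such a chain to arrive in order.

**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds for $d\ge4$, $B\ge1$ and $n\ge C_02^dB$. Suppose a single-pass algorithm keeps $B$ bits and, on every distribution, reads at most $10^{-6}dn$ examples in expectation. Then for some separable distribution in $\mathbb R^d$, its output is at total variation distance at least $1/2$ from the hard-margin solution $\mathbf w(S_n)$.*

The distributions in the proof are supported on a fixed set of $\mathrm{poly}(n)$ examples. Each example therefore takes $O(\log n)$ bits, and for fixed $d$ the theorem covers caches of size up to order $n/\log n$.

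**Proof:** Set

$$h=\lfloor d/4\rfloor,\qquad N=\lfloor n/(5h^2)\rfloor,\qquad \lambda=\frac n{hN}\in[5h,10h],\qquad T=\lfloor hn/6000\rfloor,$$

$$L=100(n+T)^2,\qquad \theta=\frac1{100T^2},\qquad K=\frac{200hL}\theta .$$

For sufficiently large $C_0$, we have $N\ge10^4Bh^3e^h$ and $10^{-6}dn\le T/10$.

A *link* is a tuple $(j,a,b,\sigma)$ with layer $j\in\{1,\dots,h\}$, source and target $a,b\in\{1,\dots,N\}$, and signature $\sigma\in\{1/K,2/K,\dots,1\}$. Its *cost* is $(N+1-b)/N$. A *chain* is a sequence of links in layers $1,2,\dots$ whose first source is $1$ and in which each later source is the preceding target. A chain is *complete* if it has $h$ links. It is *cheap* if its total cost is at most $\xi=40h/\lambda$.

Given a sample of links, form its *greedy chain* by choosing in each layer the link with the required source and the largest target. The construction fails if at some layer there is no such link or there is a tie.

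*Encoding links as examples.* Write $\mathbf u=(\mathbf u_1,\dots,\mathbf u_h)$ with $\mathbf u_j\in\mathbb R^4$, and define

$$\phi(b,\sigma)=(1,b,b^2,\sigma),\qquad\psi(a)=(a^2,-2a,1,0),\qquad M=\max_{b,\sigma}\|\phi(b,\sigma)\|^2.$$

Thus $\phi(b,\sigma)\cdot\psi(a)=(b-a)^2$. A link in layer $j\ge2$ represents the constraint

$$\mathbf u_j\cdot\phi(b,\sigma)+M\,\mathbf u_{j-1}\cdot\psi(a)\ge\|\phi(b,\sigma)\|^2. \tag{12}$$

A link in layer $1$ with source $1$ represents (12) without the second term. Any other link in layer $1$ represents $\mathbf u_1\cdot\phi(1,0)\ge1$.

Substitute $\mathbf w_j=\eta^{j/2}\mathbf u_j$ for a small $\eta>0$, and divide each constraint by its right side. Each link is now an example with constraint $y\,\mathbf w\cdot\mathbf x\ge1$ in $\mathbb R^{4h}\subseteq\mathbb R^d$. The SVM objective is $\frac12\sum_j\eta^j\|\mathbf u_j\|^2$. The examples are separable, since setting every $\mathbf u_j=(M,0,0,0)$ satisfies all the constraints.

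Suppose a sample has a greedy chain with targets $b_j$ and signatures $\sigma_j$. Put $\phi_j=\phi(b_j,\sigma_j)$, $\psi_j=\psi(b_j)$ and $\psi_0=0$. Consider

$$\mathbf u_j=\alpha_j\phi_j+\eta M\alpha_{j+1}\psi_j,\qquad
\alpha_j=\frac{\|\phi_j\|^2}{\|\phi_j\|^2+\eta M^2\|\psi_{j-1}\|^2},\qquad\alpha_{h+1}=0.$$

Since $\phi_j\cdot\psi_j=0$, the constraints of the chain are tight. The stationarity condition holds with the positive multipliers $\eta^j\alpha_j$.

As $\eta\to0$ we have $\mathbf u_j\to\phi_j$, and in this limit every other sample constraint is strict. For a link with the wrong source in a layer $j\ge2$, the second term of (12) is at least $M$ and the first is positive. In layer $1$ such a link has left side at least $3$. For a link with the right source and target $b<b_j$, the slack is

$$b(b_j-b)+b^2(b_j^2-b^2)+\sigma(\sigma_j-\sigma)\ge3.$$

There are finitely many links and chains. We can therefore fix one $\eta$ for which this $\mathbf u$ is always the SVM solution, and $\phi_j$ is the unique point of the form $\phi(b,\sigma)$ nearest to $\mathbf u_j$. Rounding each block to its nearest such point *decodes* any weight vector into a complete chain. The SVM decodes to the greedy chain whenever that chain exists.

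Draw a list of $L$ independent uniform links, and let $D$ be uniform over its positions. Let $\mathcal E$ be the event that a weight vector decodes to a cheap chain all of whose links belong to the list. We compare the probabilities of $\mathcal E$ for the SVM and for the algorithm, averaging over the list.

*The SVM.* Except with probability $n^2/L\le0.01$, the sample uses distinct positions, so we may couple it to $n$ independent uniform links. By symmetry, the source required in a layer can be treated as fixed.

In each layer, the probability of having no suitable link is at most $e^{-\lambda}$, and that of a tie is at most $\lambda^2/(2N)$. The greedy construction thus fails with probability at most $he^{-5h}+50h^3/N\le0.02$.

The link chosen in a layer has cost above $i/N$ with probability at most $e^{-\lambda i/N}$. Its expected cost is therefore at most

$$\frac1N\sum_{i\ge0}e^{-\lambda i/N}\le\frac1N+\frac1\lambda\le\frac2\lambda.$$

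By Markov's inequality, the total cost exceeds $\xi$ with probability at most $0.05$. Hence the SVM satisfies $\mathcal E$ with probability at least $0.9$.

*The algorithm.* Stop the algorithm after $T$ examples. By Markov's inequality, this changes its output with probability at most $0.1$. We fix its coins and treat halting states as absorbing.

At a further loss of $0.01$, the stream $X_1,\dots,X_T$ uses distinct list positions and consists of independent uniform links. The unread list entries are then independent of the output. The probability that a decoded link equals one of them is at most $hL/K\le0.01$. It remains to bound the probability of decoding a cheap chain whose links all occur in the stream. We assign each such link the time of its first occurrence.

The cost of a uniform link stochastically dominates a uniform variable on $[0,1]$. Thus $j$ independent costs sum to at most $\xi$ with probability at most $\xi^j/j!$. Put $\mu=T/(hN)$, so that $\mu\le h^2$ and $\mu\xi\le h^2/150$. The expected number of complete cheap chains that arrive in increasing time order is at most

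$$\binom Th(hN)^{-h}\frac{\xi^h}{h!}\le\frac{(\mu\xi)^h}{(h!)^2}\le\Big(\frac{e^2}{150}\Big)^h\le0.05. \tag{13}$$

We next handle chains that arrive out of order. For a time $t$ and a memory state just before that time, call a link *likely* if it appears in the decoded output with probability at least $\theta$ when the algorithm continues from that state on uniform links. At most $h/\theta$ links are likely for each time and state. Let $\mathcal K_t$ be the set of links among $X_1,\dots,X_{t-1}$ that are likely for the actual state.

The future stream is independent of the past. Hence the probability that, for some $t$, the output contains a link that occurred before $t$ but is not in $\mathcal K_t$ is at most $T^2\theta=0.01$. A union bound over times and states also gives

$$\Pr(\exists t:|\mathcal K_t|\ge B)\le T\,2^B\Big(\frac{Th}{\theta K}\Big)^B\le T(100T)^{-B}\le0.01.$$

Exclude these two events, and suppose the decoded cheap chain is out of order. Consider the first link in the chain whose successor arrived before it, and let $t$ be its time. Then:

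- The link $X_t$ has the layer and source needed to extend a possibly empty cheap chain that arrived in order before $t$.
- Its target is the source of a link in $\mathcal K_t$, and $|\mathcal K_t|<B$.

The expected number of times satisfying the first condition is at most

$$\sum_{j\ge0}\frac{\mu^{j+1}\xi^j}{(j+1)!\,j!}\le\mu e^{2\sqrt{\mu\xi}}\le h^2e^h.$$

The target of $X_t$ is independent of its layer, its source and the past. Given the first condition, the second therefore has probability at most $B/N$. The total probability is at most $Bh^2e^h/N\le0.01$.

Adding all the contributions, the algorithm satisfies $\mathcal E$ with probability at most $0.2$. For some list, its probability of $\mathcal E$ is consequently at least $0.7$ below that of the SVM. ∎

## 5 Summary

A single pass with a cache independent of the sample size can reproduce the batch SVM exactly in distribution. The stream needs to be longer than the batch sample by a factor proportional to the expected number of support patterns. In the worst case this factor is necessary, even with far more memory.

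The resource bounds require $k$ to bound the number of support patterns on all samples of size at most $n$. With persistent label noise, or for the exact SVM with a Gaussian kernel, this bound can be of order $n$. The simulation is still exact in those cases, but Theorem 1 promises no saving. We have not shown that the cubic cache bound is optimal, and it is open whether $O(k)$ examples suffice with the same overhead. Finally, Theorem 2 concerns the law of the classifier. Matching only the SVM's test error on every distribution might require less data.
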